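# The Price of Adaptivity in Zeroth-Order Fine-tuning of Linearized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a zeroth-order (ZO) optimizer obtain the benefits of Adam's coordinatewise adaptivity at a cost independent of the parameter dimension $d$? We determine this cost for linearized models with hidden i.i.d. features of fixed dimension and smooth losses, when each weight may move by a bounded amount and loss evaluations are noisy. In this setting, a fixed number of first-order Adam steps applies one map to the features of every coordinate. For bounded features with a density, we prove that matching Adam's test predictions within $\varepsilon$ takes $d^{1-1/p+o(1)}$ forward passes, for all but countably many $\varepsilon$. Here $p$ is the least positive degree of a polynomial that approximates the map within $\varepsilon$. The lower bound covers every adaptive algorithm, and the upper bound multiplies independent gradient estimates. For symmetric features, the cost therefore jumps from $O(\log d)$ to $d^{2/3-o(1)}$ as adaptivity grows, which gives a precise form of the *weak adaptivity hypothesis*. We also construct a logistic problem that Adam learns from one example. A ZO method can do the same with $\widetilde O(d^{2/3})$ passes, but with polynomially fewer passes it needs a number of examples proportional to the feature dimension.

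## 1 Introduction

MeZO (Malladi et al., 2023) fine-tunes language models using only forward passes. Its analysis explains why this is affordable: when the Hessian has low effective rank, ZO-SGD follows SGD with an overhead that does not grow with $d$. However, the usual optimizer for fine-tuning is Adam (Kingma & Ba, 2015), and it is natural to ask for the same guarantee for Adam.

The MeZO-A³dam paper (Anonymous, n.d.) takes up this question. It proposes the *weak adaptivity hypothesis*: the constant $\delta$ in Adam's denominator should increase with $d$ in the ZO regime. Dbouk et al. (2026) observe that, with far fewer than $d$ probes, the second moment of ZO-Adam is almost the same in all coordinates. Both works concern a particular update rule. They leave open whether a better rule could recover true adaptivity, and how much adaptivity a given number of forward passes can buy.

We answer both questions for linearized models with hidden i.i.d. features, smooth losses, bounded weight movement and noisy evaluations. These are conditions (C-1)–(C-4) below.

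**Table 1:** Results on adaptivity in ZO optimization.

| Work | Methods covered | Conclusion |
|---|---|---|
| Anonymous (n.d.) | ZO-Adam | Proposes increasing $\delta$ with $d$ |
| Dbouk et al. (2026) | ZO-Adam | The second moment is nearly scalar |
| **This paper** | All methods, under (C-1)–(C-4) | Exact exponent for matching Adam |

Our contributions under these conditions are as follows.

- **The exact exponent.** For bounded features with a density, matching a fixed number of Adam steps costs $d^{1-1/p+o(1)}$ passes, where $p$ is an approximation degree (Theorem 4.1). The cost is sublinear, so adaptivity is attainable with too few passes to estimate the gradient coordinate by coordinate.
- **A law for $\delta$.** For one Adam step on uniform features, we find, up to constants, the smallest $\delta$ that each budget exponent can match (Corollary 4.1).
- **A threshold for generalization.** On an explicit logistic problem, the statistical advantage of Adam becomes available at $d^{2/3+o(1)}$ passes and no sooner (Theorem 4.2).

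Removing the noise does not give a dimension-free method. With exact evaluations and Gaussian features, the cost at small error is $\Theta(\sqrt d)$ (Proposition 4.2).

## 2 Preliminary: Linearized Fine-tuning

**Model.** Let $\theta\in\mathbb R^d$ be the displacement from the pre-trained weights. Coordinate $i$ has a feature vector $a_i\in\mathbb R^k$, which is row $i$ of a matrix $A$. On an example $z\in\mathbb R^k$, the output and the loss are

$$f(\theta;z)=\frac1{\sqrt d}\sum_{i=1}^d\theta_i\langle a_i,z\rangle,\qquad \mathcal L(\theta;z)=\phi_z(f(\theta;z)).$$

A *ZO algorithm* is any randomized procedure that makes $T$ adaptively chosen forward passes, each on one training example, and returns a vector $\theta$. Its memory and computation are unrestricted. We use four conditions.

**(C-1)** The features are i.i.d., and the algorithm learns about their values only through forward passes.

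**(C-2)** Each $\phi_z$ is smooth, and its derivative of each positive order is bounded. The logistic loss is an example.

**(C-3)** All queried and returned points lie in $[-1,1]^d$.

**(C-4)** A forward pass returns $\mathcal L(\theta;z)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$.

The Hessians are dominated by a multiple of $AA^\top/d$, whose rank is at most $k$. Thus the low effective rank assumption of MeZO holds. A random sign vector already changes the outputs by order one, so the box in (C-3) is the natural scale for ZO perturbations.

Throughout, $d\to\infty$ with the other problem parameters fixed. Constants may depend on those parameters unless we call them absolute.

**The Adam map.** Gradient entries have order $d^{-1/2}$. We therefore run first-order Adam from $\theta_0=0$ with stepsize $\alpha/\sqrt d$, adaptivity parameter $\delta/\sqrt d$ with $\delta>0$, and $\beta_1\in[0,1)$, $\beta_2\in(0,1)$. It takes $\tau$ steps on fixed minibatches $\mathcal B_1,\dots,\mathcal B_\tau$. With $G_t=\sqrt d\,\nabla\mathcal L(\theta_{t-1};\mathcal B_t)$, the iterates are

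$$\theta_{t,i}=d^{-1/2}\Psi_t(G_{1,i},\dots,G_{t,i}),\qquad \Psi_t=-\alpha\sum_{s\le t}\frac{\widehat m_s}{\sqrt{\widehat v_s}+\delta},$$

where $\widehat m_s,\widehat v_s$ are the usual bias-corrected moments. Since $|\widehat m_s|\le C\sqrt{\widehat v_s}$, the function $\Psi_t$ is bounded and Lipschitz. It is also odd.

We have $G_{t,i}=\langle a_i,r_t\rangle$, where $r_t$ averages $\phi_z'(f(\theta_{t-1};z))z$ over the minibatch. For features with finite variance, induction and the law of large numbers show that $r_t$ converges in probability to a deterministic $\bar r_t$. Define the *Adam map*

$$\psi(a)=\Psi_\tau(\langle a,\bar r_1\rangle,\dots,\langle a,\bar r_\tau\rangle).$$

Adam's final output on an example $z$ then converges in probability to $\mathbb E[\langle a,z\rangle\psi(a)]$.

## 3 Multiplying Independent Estimates Recovers Adaptivity

Let $u$ be a uniform sign vector. The SPSA estimate (Spall, 1992) is $u(y_+-y_-)/(2\mu)$, where $y_\pm$ are the observed minibatch losses at $\theta\pm\mu u$. Let $\widehat G$ be $\sqrt d$ times the average of $q$ such estimates.

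An entry of $\widehat G$ has mean of order one and noise of order $\sqrt{d/q}$. For $q\ll d$, its square mostly measures noise. In contrast, a product of *independent* estimates is unbiased for the product of their means. A product of $p$ factors contributes noise $d^{-1/2}(d/q)^{p/2}$ to each weight. This fits in the box once $q$ is about $d^{1-1/p}$, and the model output averages the noise away.

**Algorithm 1: Polynomial ZO-Adam**

> **Input:** polynomials $P_t:\mathbb R^t\to\mathbb R$ of degree at most $p$, smoothing parameter $\mu\le1/2$, and $q=\lceil C_q\,d^{1-1/p}\log d\rceil$.
>
> **Initialize:** $\widetilde\theta_0=0$.
>
> **For** $t=1,\dots,\tau$:
>
> 1. For each monomial $c\,x_{s_1}\cdots x_{s_l}$ of $P_t$, draw fresh independent estimates $\widehat G^{(j)}$ at $\widetilde\theta_{s_j-1}$ on $\mathcal B_{s_j}$, for $j\le l$.
> 2. Form $c\,d^{-1/2}\,\widehat G^{(1)}\odot\cdots\odot\widehat G^{(l)}$, where $\odot$ is the entrywise product.
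> 3. Sum these vectors and clip to $[-1/2,1/2]^d$ to obtain $\widetilde\theta_t$.
>
> **Output:** $\widetilde\theta_\tau$.

This algorithm can follow Adam without knowing anything about the law of the features.

**Theorem 3.1 (Tracking Adam).** *Assume (C-4). Fix Adam's hyperparameters, $\tau$, the batch size, $M$ and $\varepsilon>0$. There is a choice of $p$ and of the inputs to Algorithm 1 with the following property. Take any features, minibatches and test example such that $|\langle a_i,z\rangle|\le M$ and $|\phi_z'|,|\phi_z''|\le M$ for all examples involved. Then the algorithm uses $O(d^{1-1/p}\log d)$ passes. With probability $1-o(1)$, its outputs on these examples are within $\varepsilon$ of Adam's at every step.*

## 4 Theory

We now show that the degree is the true obstacle for every algorithm.

### 4.1 Query Complexity

Take the training examples to be the first $n$ basis vectors of $\mathbb R^{n+1}$, and the test example $z_*$ to be the last. Write the features as $(a_i,b_i)$, where $a_i\in\mathbb R^n$ has law $\nu$ and $|b_i|\le1$. Adam's limiting test output is $\mathbb E[b\,\psi(a)]$.

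**Definition 4.1 (Matching).** *An algorithm $\varepsilon$-matches $\psi$ if, for every conditional law of $b$ given $a$,*

$$\liminf_{d\to\infty}\ \mathbb P\big(|f(\theta;z_*)-\mathbb E[b\,\psi(a)]|\le\varepsilon\big)\ge\tfrac23 .$$

*The algorithm may know $\nu$, $\psi$ and the losses, but not this conditional law.*

Define the polynomial approximation errors

$$e_p=\min_{\deg P\le p}\ \mathbb E_{a\sim\nu}|\psi(a)-P(a)|.$$

**Theorem 4.1 (The Price of Adaptivity).** *Assume (C-1)–(C-4). Let $\nu$ have compact support and a density, let $\psi$ be bounded and measurable, and suppose $\phi_z'(0)\ne0$ for each training example.*

1. *If $p\ge1$ and $\varepsilon>e_p$, Algorithm 1 with suitable inputs $\varepsilon$-matches $\psi$ using $O(d^{1-1/p}\log d)$ passes.*
2. *If $p\ge2$ and $\varepsilon<e_{p-1}$, no ZO algorithm $\varepsilon$-matches $\psi$ using $d^{1-1/p-c}$ passes, for any $c>0$.*

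**On the exponents.** Polynomials are dense in $L^1(\nu)$, so $e_p\to0$. The theorem thus determines the exponent for every $\varepsilon>0$ outside $\{e_1,e_2,\dots\}$. If $\nu$ is symmetric and $\psi$ is an Adam map, oddness gives $e_{2l}=e_{2l-1}$. The possible exponents are then

$$0,\quad \tfrac23,\quad \tfrac45,\quad \tfrac67,\quad\dots$$

The next result translates this into a statement about $\delta$. Take $n=1$, $\nu$ uniform on $[-1,1]$, and $\phi'(0)=-1$. One Adam step with $\alpha=1+\delta$ has the map

$$\psi_\delta(a)=\frac{(1+\delta)\,a}{|a|+\delta}.$$

This normalization keeps $\max|\psi_\delta|=1$ while the map moves from $\operatorname{sign}(a)$ to $a$.

**Corollary 4.1 (Weak Adaptivity Law).** *For this map, with absolute constants,*

$$e_p\asymp\frac{1+\delta}{p\,(1+p\delta)^2}\qquad(p\ge1,\ \delta>0).$$

*Put $\delta_p=\max\{(\varepsilon p^3)^{-1},(\varepsilon p^3)^{-1/2}\}$. Under (C-1)–(C-4), there are absolute constants $c,C>0$ such that:*

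1. *If $\delta\ge C\delta_p$, then $O(d^{1-1/p}\log d)$ passes suffice to $\varepsilon$-match $\psi_\delta$.*
2. *If $\varepsilon\le c/p$ and $\delta\le c\delta_p$, then $d^{1-1/(p+1)-o(1)}$ passes are necessary.*

**On the hypothesis.** A budget $T=d^{1-1/p}$ corresponds to $p=\log d/\log(d/T)$. A larger model with the same budget has a smaller $p$, and so can match only larger values of $\delta$. In this sense the weak adaptivity hypothesis holds for all ZO algorithms. The required $\delta$ stops growing at order $1/\varepsilon$, where the Adam map is already close to linear.

The lower bound rests on the following comparison. A *transcript* consists of the random seed and all observations.

**Proposition 4.1 (Low Moments Determine the Transcript).** *Let $p\ge2$, and let $\pi,\pi'$ be feature laws with equal moments up to order $p$. Assume either*

*(a) $\pi$ has compact support and $\pi'$ is Gaussian, or*

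*(b) both have compact support and a density.*

*Fix a finite set of examples and assume (C-1) and (C-3). For any algorithm that observes $T$ outputs $f(\theta;z)$ with independent $N(0,\rho^2)$ noise, the transcript laws satisfy*

$$\mathrm{TV}\le C\sqrt d\,\Big(\frac{T}{\rho^2d}\Big)^{p/2}.\tag{1}$$

*Under (C-1)–(C-4), a ZO algorithm with $T\le d^{1-1/p-c}$ has $\mathrm{TV}=o(1)$. This remains true if we append the outputs of the returned $\theta$ on finitely many fixed examples, with Gaussian noise of a suitable level $\rho_d\to0$.*

A bounded symmetric law agrees with a Gaussian up to order three. Below $d^{2/3}$ passes, such features are therefore indistinguishable from a rotation-invariant ensemble, in which the coordinate system has no meaning.

**Proposition 4.2 (Exact Evaluations).** *Assume (C-1)–(C-3), but let $\sigma=0$. Let $\nu=N(0,I_n)$, let $\psi$ be bounded, continuous and nonconstant, and suppose $\phi_z'(0)\ne0$ for each training example. For every sufficiently small fixed $\varepsilon$, achieving*

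$$\mathbb E\big|f(\theta;z_*)-\mathbb E[b\,\psi(a)]\big|\le\varepsilon$$

*for all conditional laws of $b$ takes $\Theta(\sqrt d)$ passes.*

### 4.2 Generalization

Matching Adam is useful only if its predictions are better than those of cheaper methods. The next theorem shows that they can be.

**Theorem 4.2 (A Threshold for Generalization).** *For each $\eta\in(0,1/2)$ there is $c>0$ with the following property. For every sufficiently large $K$, there is a logistic classification problem with bounded features in $\mathbb R^{K+1}$ on which, under (C-1)–(C-4), each statement below holds with probability at least $0.9$ for all large $d$.*

1. *One first-order Adam step on one example attains population loss at most $\eta$.*
2. *Algorithm 1 with a cubic polynomial attains population loss at most $\eta$, using one example and $O(d^{2/3}\log d)$ passes.*
3. *Any given ZO algorithm with at most $cK$ i.i.d. examples and $d^{2/3-c'}$ passes, for a fixed $c'>0$, has population loss at least $\log2-\eta$.*

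**Remarks.** The loss $\log2$ is that of random guessing. Part 3 applies to MeZO-A³dam with any scaling of $\delta$, provided that its queries and output satisfy (C-3). The exponents $1/2$ and $2/3$ also appear in that paper's rules for $\delta$. Ours count forward passes, and we know of no connection.

## 5 Conclusion

For linearized models under (C-1)–(C-4) with bounded features that have a density, polynomial approximation determines the cost of reproducing Adam. Weak adaptivity costs only logarithmically many passes. Stronger adaptivity costs a power of $d$, but that power is below one.

Our results are asymptotic, with the feature dimension and the number of Adam steps fixed, and the constants may grow quickly with $p$. Algorithm 1 establishes attainability; we have not tested it in experiments. The lower bounds do not rule out gains from scalar normalization or from structure known in advance, such as layers. Extending the characterization to deep networks remains open.

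## References

A. Andoni, H. Nguyen, Y. Polyanskiy, Y. Wu. Tight lower bound for linear sketches of moments. arXiv:1306.6295, 2013.

Anonymous. MeZO-A³dam: Memory-efficient zeroth-order Adam with adaptivity adjustments for fine-tuning LLMs. Manuscript, n.d.

A. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields*, 1986.

T. Bonis. Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248, 2024.

T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

X. Chen, A. De, R. Servedio, L.-Y. Tan. Boolean function monotonicity testing requires (almost) $n^{1/2}$ non-adaptive queries. *STOC*, 2015.

K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

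H. Dbouk, N. Gazagnadou, M. Reisser, C. Louizos. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

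K. Nikolakakis, F. Haddadpour, D. Kalogerias, A. Karbasi. Black-box generalization: Stability of zeroth-order learning. arXiv:2202.06880, 2022.

Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 1992.

# Appendix

## A Related Work

**Zeroth-order theory.** Duchi et al. (2015) prove dimension-dependent lower bounds without a rank assumption. Peng et al. (2026) study lower bounds for stationarity under a curvature-trace budget. Our instances have fixed rank, and the difficulty lies in predicting unseen examples. Nikolakakis et al. (2022) bound the ZO generalization gap through stability, whereas Theorem 4.2 bounds the population loss of all ZO algorithms from below.

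We take our question from Anonymous (n.d.), but use none of its theorems. Its Lemma C.6 states $\mathbb E\|\langle a,u\rangle u\|^2=3\|a\|^2$ for a standard Gaussian $u$; the correct value is $(d+2)\|a\|^2$.

**Techniques.** The duality between polynomial approximation and moment matching is classical in functional estimation (Lepski et al., 1999; Cai & Low, 2011). Sublinear moment estimation appears in sketching (Andoni et al., 2013) and in spectrum estimation (Kong & Valiant, 2017), which also multiplies independent factors to remove bias. Chen et al. (2015) use coefficients with many matching moments against nonadaptive queries. We need the sharp exponent for each fixed number of moments, against adaptive queries.

Our proof uses Gaussian interpolation, as in Bonis (2024), and a cumulant expansion in the style of Barbour (1986). The signed-kernel reduction follows an idea of Lou et al. (2024). The link between rotational invariance and sample complexity is due to Ng (2004).

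## B Proofs of Theorems 3.1 and 4.1(1)

**Lemma B.1.** *Assume the bounds involving $M$ in Theorem 3.1. Condition on the features and on $\widetilde\theta_0,\dots,\widetilde\theta_{t-1}$. For $s\le t$, let $\bar G_s$ be the mean of an estimate taken at $\widetilde\theta_{s-1}$ on $\mathcal B_s$. Then*

$$\|\bar G_s\|_\infty\le M^2,\qquad \|\bar G_s-\sqrt d\,\nabla\mathcal L(\widetilde\theta_{s-1};\mathcal B_s)\|_\infty\le M^3\mu.$$

*If $C_q$ is a sufficiently large constant, then for each vector $b$ with bounded entries that is fixed under this conditioning,*

$$d^{-1/2}\langle b,\widetilde\theta_t\rangle=\frac1d\sum_i b_iP_t(\bar G_{1,i},\dots,\bar G_{t,i})+o_{\mathbb P}(1).$$

*Proof.* By linearity, it suffices to compute the mean for one example. Let $x_i=\langle a_i,z\rangle$ and $\zeta=d^{-1/2}\sum_ix_iu_i$. Let $f$ be the output at the base point, and put

$$D(\zeta)=\frac{\phi(f+\mu\zeta)-\phi(f-\mu\zeta)}{2\mu}.$$

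Then $|D'|\le M$ and $|D'(\zeta)-\phi'(f)|\le M\mu|\zeta|$. Averaging over $u_i$ gives $\sqrt d\,\mathbb E[u_iD(\zeta)]=x_i\,\mathbb ED'(\widetilde\zeta)$, where $\widetilde\zeta$ replaces $u_i$ by a uniform variable on $[-1,1]$. Since $\mathbb E|\widetilde\zeta|\le M$, the first two claims follow.

The scalar $(y_+-y_-)/(2\mu)$ has bounded sub-Gaussian norm. A union bound shows that, with probability $1-o(1)$, all estimates satisfy

$$\|\widehat G\|_\infty\le C\big(1+\sqrt{d\log d/q}\big).$$

Each monomial therefore contributes at most $C(d^{-1/2}+C_q^{-p/2})$ to any coordinate. For large $C_q$, clipping is inactive with probability $1-o(1)$.

By Cauchy–Schwarz and the fourth moment bound for sign sums, $\operatorname{Cov}(\widehat G)\preceq C(d/q)I$. Also $\mathbb E\widehat G_i^2\le Cd/q$ for large $d$. For independent vectors $U,V$,

$$\operatorname{Cov}(U\odot V)=\operatorname{Cov}(U)\odot\mathbb E[VV^\top]+(\mathbb EU\,\mathbb EU^\top)\odot\operatorname{Cov}(V).$$

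By Schur's product theorem, $B\preceq\beta I$ and $B'\succeq0$ imply $B\odot B'\preceq\beta\operatorname{diag}(B')$. By induction, a product of at most $p$ estimates has covariance at most $C(d/q)^pI\preceq Cd(\log d)^{-p}I$.

Its inner product with $b/d$ thus has variance $O((\log d)^{-p})$. Independence gives the stated mean, and Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 3.1.** Choose $P_t$ within $\eta$ of $\Psi_t$ on $[-M^2,M^2]^t$. Let $E_t$ be the largest output difference between the two algorithms up to step $t$, over the examples involved. For $s\le t$, Lemma B.1 gives $\|\bar G_s-G_s\|_\infty\le M^2E_{t-1}+M^3\mu$. Since $\Psi_t$ is Lipschitz,

$$E_t\le C(\eta+\mu+E_{t-1})+o_{\mathbb P}(1),\qquad E_0=0,$$

with $C$ independent of $\eta$ and $\mu$. Take $\eta$ and $\mu$ small enough. ∎

**Proof of Theorem 4.1(1).** Let $P$ attain $e_p$. Run $n$ steps, with step $j$ using example $j$, whose loss we denote by $\phi_j$. Take $P_t=0$ for $t<n$ and

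$$P_n(x)=P\big(x_1/\phi_1'(0),\dots,x_n/\phi_n'(0)\big).$$

All estimates are taken at zero, so $\bar G_{j,i}=\phi_j'(0)a_{ij}+O(\mu)$. Lemma B.1 and the law of large numbers give

$$f(\widetilde\theta_n;z_*)=\mathbb E[bP(a)]+O(\mu)+o_{\mathbb P}(1).$$

Finally, $|\mathbb E[b(P-\psi)]|\le e_p<\varepsilon$, so a small $\mu$ suffices. ∎

## C Proof of Proposition 4.1

View $A$ as a vector in $\mathbb R^{dk}$. Dividing the observations by $\rho$ gives

$$y_t=\langle x_t,A\rangle+N(0,1),\qquad x_t=\frac{\theta_tz_t^\top}{\rho\sqrt d},$$

where $(\theta_t,z_t)$ is the $t$-th query. The common feature mean only shifts each observation by a known amount, so we take it to be zero.

Let $[h]=\sup_x|\langle x,h\rangle|$, with the supremum over allowed queries. Set

$$u=\sqrt{T/(\rho^2d)},\qquad \Delta=\sqrt d\,u^p.$$

We may assume $\Delta\le1$, and hence $u\le1$. If $h$ vanishes outside one row, then $\sqrt T[h]\le Cu\|h\|$.

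Fix the algorithm's seed and an event $E$ of transcripts. Put $F(A)=\mathbb P(E\mid A)$. For a covariance matrix $\Gamma\succeq0$, put $F_\Gamma(A)=\mathbb EF(A+G)$ with $G\sim N(0,\Gamma)$.

### C.1 Derivatives of an Adaptive Experiment

**Lemma C.1.** *For every $A$, $\Gamma$ and $j\ge1$:*

1. *$|\partial_{h_1}\cdots\partial_{h_j}F_\Gamma(A)|\le C_j\prod_{l\le j}\sqrt T[h_l]$.*
2. *Let $\lambda$ be a compactly supported signed measure with total variation mass $\|\lambda\|$. Suppose $\sqrt T[h]\le u_0$ on its support and $\int hh^\top d|\lambda|\preceq\kappa\Gamma$. Then*

$$\Big|\int\partial_h^jF_\Gamma(A)\,d\lambda(h)\Big|\le C_j\sqrt{\kappa\|\lambda\|}\;u_0^{j-1}.$$

*Proof.* For a transcript $y$, let $X=X(y)$ be the matrix with rows $x_t$. Integrating out $G$ shows that the transcript density is the $N(XA,I+X\Gamma X^\top)$ density evaluated at $y$. Write the Cholesky factorization $I+X\Gamma X^\top=LL^\top$, and set

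$$\xi=L^{-1}(y-XA),\qquad V=L^{-1}X.$$

Row $t$ of $L$ and row $v_t$ of $V$ depend only on $y_1,\dots,y_{t-1}$. The triangular change of variables $y\mapsto\xi$ therefore shows that the $\xi_t$ are independent standard Gaussians. They generate the same filtration $(\mathcal F_t)$ as the observations. Moreover,

$$\|Vh\|^2\le T[h]^2,\qquad V\Gamma V^\top\preceq I.\tag{2}$$

Put $m_t(h)=\sum_{s\le t}\langle v_s,h\rangle\xi_s$ and $J_t(h)=\sum_{s\le t}\langle v_s,h\rangle^2$. The likelihood ratio for shifting $A$ by $h$ is $\exp(m_T-J_T/2)$. Define Hermite polynomials by

$$e^{rm-r^2J/2}=\sum_jr^jH_j(m,J)/j!.$$

Then $H_{j,t}(h)=H_j(m_t,J_t)$ is a martingale in $t$, and

$$\partial_h^jF_\Gamma(A)=\mathbb E[1_EH_{j,T}(h)].$$

Let $J_*=T[h]^2$, and add to $m_T$ a conditionally independent centered Gaussian of variance $J_*-J_T$. The result $m_*$ has law $N(0,J_*)$, as its exponential moments show. Also $H_{j,T}=\mathbb E[H_j(m_*,J_*)\mid\mathcal F_T]$. Hence

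$$\mathbb EH_{j,T}(h)^2\le j!\,(T[h]^2)^j.\tag{3}$$

Part 1 follows by polarization.

For part 2, consider the martingales

$$N_t=\int H_{j,t}(h)\,d\lambda,\qquad w_t=j\int h\,H_{j-1,t}(h)\,d\lambda.$$

Given $\mathcal F_{t-1}$, the derivative of $N_t$ in $\xi_t$ is $\langle v_t,w_t\rangle$. The one-dimensional Gaussian Poincaré inequality gives

$$\mathbb E(N_t-N_{t-1})^2\le\mathbb E\langle v_t,w_t\rangle^2\le\mathbb E\langle v_t,w_T\rangle^2.$$

The last step uses $\langle v_t,w_t\rangle=\mathbb E[\langle v_t,w_T\rangle\mid\mathcal F_t]$. Since $N_0=0$, summing gives $\mathbb EN_T^2\le\mathbb E\|Vw_T\|^2$.

For a unit vector $e$, (2) gives $\int\langle e,Vh\rangle^2d|\lambda|\le\kappa$. By Cauchy–Schwarz,

$$\|Vw_T\|^2\le j^2\kappa\int H_{j-1,T}(h)^2\,d|\lambda|.$$

Now apply (3) and $|\mathbb E[1_EN_T]|\le(\mathbb EN_T^2)^{1/2}$. ∎

### C.2 Extracting a Gaussian Component

This step is needed only in case (b). Let $\mathcal P$ be the space of polynomials on $\mathbb R^k$ of degree less than $2p$. Since $\pi$ has a density, the $L^2(\pi)$ inner product is nondegenerate on $\mathcal P$. For $\epsilon>0$ there is thus $R_\epsilon\in\mathcal P$ with

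$$\int P\,(1+R_\epsilon)\,d\pi=\int e^{-\epsilon\mathsf L/2}P\,d\pi\qquad(P\in\mathcal P),$$

where $\mathsf L$ is the Laplacian. As $\epsilon\to0$, $R_\epsilon\to0$ uniformly on the support of $\pi$.

For small fixed $\epsilon$, the measure $\widetilde\pi=(1+R_\epsilon)\pi$ is therefore a probability measure. By construction, $\widetilde\pi*N(0,\epsilon I)$ agrees with $\pi$ up to order $2p-1$. Construct $\widetilde\pi'$ with the same $\epsilon$. The laws $\widetilde\pi,\widetilde\pi'$ are centered, compactly supported, and agree up to order $p$.

Replace the rows of law $\pi$ one at a time by rows of law $\widetilde\pi*N(0,\epsilon I)$. By Taylor's theorem and Lemma C.1(1) with $\Gamma=0$, each replacement changes $\mathbb EF$ by $O(u^{2p})$. The total change is $O(\Delta^2)$. The same holds for $\pi'$.

### C.3 Interpolation

We define independent matrices $Y_i(s)$, each supported on row $i$, and a covariance $\Gamma(s)$, for $s\in[0,1]$.

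- In case (a), $Y_i(s)=sX_i$, where row $i$ of $X_i$ has law $\pi$. Set $\Gamma(s)=(1-s^2)\Sigma$, with $\Sigma=\sum_i\operatorname{Cov}(X_i)$.
- In case (b), row $i$ of $Y_i(s)$ has law $(1-s)\widetilde\pi+s\widetilde\pi'$. Set $\Gamma(s)=\epsilon I$.

Let $S=\sum_iY_i(s)$ and $W(s)=\mathbb EF_{\Gamma(s)}(S)$. It suffices to show $|W(1)-W(0)|\le C\Delta$.

Let $\mathsf c_{ij}(s)$ be the $j$-th cumulant tensor of $Y_i(s)$, and let $M_s$ be its moment generating function. Up to order $j$, $\log M_s$ agrees with a polynomial in $M_s$. Hence $\mathsf c_{ij}$ is a fixed linear combination of the $j$-th moment tensors of sums of at most $j$ independent copies of $Y_i(s)$.

In case (a), use $\partial_s\mathsf c_{ij}(s)=js^{j-1}\mathsf c_{ij}(1)$. In case (b), differentiate the mixture weights. In both cases we obtain

$$\partial_s\mathsf c_{ij}=\int h^{\otimes j}\,d\lambda_{ij}(h),$$

where $\lambda_{ij}$ has bounded mass and is supported on bounded matrices that vanish outside row $i$. Furthermore,

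$$\sum_i\int hh^\top d|\lambda_{ij}|\preceq\kappa(s)\Gamma(s),\tag{4}$$

with $\kappa(s)=C/(1-s^2)$ in case (a) and $\kappa(s)=C$ in case (b).

Comparing Taylor coefficients in $\partial_sM_s=M_s\,\partial_s\log M_s$ shows that every polynomial $g$ of degree less than $2p$ satisfies

$$\partial_s\mathbb Eg(Y_i(s))=\sum_{j=1}^{2p-1}\frac1{j!}\,\mathbb E\langle\partial_s\mathsf c_{ij},\nabla^jg(Y_i(s))\rangle.\tag{5}$$

Now take $g(h)=\mathbb EF_\Gamma(S-Y_i+h)$, holding this function fixed in the $s$-derivative. Subtract its Taylor polynomial of degree $2p-1$ at zero, and call the remainder $R$. For bounded $h,h'$ supported on row $i$, Lemma C.1(1) gives

$$|\partial_h^jR(h')|\le Cu^{2p}\qquad(0\le j<2p).$$

Both sides of (5) applied to $R$ are averages of such quantities against measures of bounded mass. So (5) holds for $g$ with error $O(u^{2p})$.

Summing over $i$, and using the heat equation for the derivative in $\Gamma$, gives

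$$W'(s)=\tfrac12\mathbb E\langle\Gamma'(s),\nabla^2F_\Gamma(S)\rangle+\sum_{j=1}^{2p-1}\frac1{j!}\,\mathbb E\Big\langle\sum_i\partial_s\mathsf c_{ij},\nabla^jF_\Gamma(S)\Big\rangle+O(\Delta^2).$$

In case (a), the $j=2$ term cancels the first term, and the other terms with $j\le p$ vanish. In case (b), the first term and all terms with $j\le p$ vanish.

For $j>p$, condition on $S$ and apply Lemma C.1(2) to $\sum_i\lambda_{ij}$, whose mass is $O(d)$. By (4), each such term is at most

$$C\sqrt{\kappa(s)d}\;u^{j-1}\le C\sqrt{\kappa(s)}\,\Delta.$$

Since $\int_0^1\sqrt{\kappa(s)}\,ds\le C$ and $\Delta\le1$, this proves (1).

### C.4 From Noisy Outputs to Noisy Losses

Fix an integer $m\ge1$ and let $\rho\le1$. We show that one observation $w+\rho N$, with $N$ standard Gaussian, can simulate $N(\phi(w),\sigma^2)$ within total variation $O(\rho^{2m})$, uniformly in $w$.

Let $g_w(y)$ be the target density. By (C-2), $\partial_w^lg_w/g_w$ is a polynomial in $(y-\phi(w))/\sigma$ with bounded coefficients. In particular, $\|\partial_w^lg_w\|_1\le C_l$. Define

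$$Q_w=\sum_{l<m}\frac{(-\rho^2/2)^l}{l!}\,\partial_w^{2l}g_w.$$

This function integrates to one. Taylor expansion in $L^1(dy)$ gives

$$\|\mathbb EQ_{w+\rho N}-g_w\|_1\le C\rho^{2m}.$$

Write $Q_w=g_w(1+R)$. The polynomial $R$ has coefficients $O(\rho^2)$, so the negative part of $Q_w$ has mass at most $\int|R|^mg_w\le C\rho^{2m}$. The normalized positive part of $Q_w$ is the required simulation kernel.

Take $\rho=d^{-1/m}$ with $2/m<c$. For $T\le d^{1-1/p-c}$, the total simulation error is $O(T/d^2)=o(1)$. The right side of (1) is also $o(1)$, even after a fixed number of extra queries. This proves the remaining claims. ∎

## D Proof of Theorem 4.1(2)

By the Hahn–Banach theorem, there is a measurable function $h$ such that

$$|h|\le1,\qquad \mathbb E[h\psi]=e_{p-1},\qquad \mathbb E[hP]=0\ \text{ whenever }\deg P\le p-1.$$

Given $a$, let $\chi\in\{-1,1\}$ have mean $h(a)$. Let $U$ be independent and uniform on $[1-\eta,1]$, with $\eta>0$ so small that $e:=e_{p-1}\mathbb EU>\varepsilon$.

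Let $\pi_\pm$ be the law of $(a,\pm U\chi)$. Both laws have compact support and a density. Consider a monomial $b^jP(a)$ of total degree at most $p$. If $j$ is even, its mean is the same under both laws. If $j$ is odd, its mean is $\pm\mathbb E[U^j]\,\mathbb E[hP]=0$. Thus Proposition 4.1(b) applies.

The targets $\mathbb E[b\psi(a)]$ equal $\pm e$. Under $\pi_+$, a matching algorithm has test output at least $e-\varepsilon$ with probability at least $2/3-o(1)$. Under $\pi_-$, it has test output at most $-(e-\varepsilon)$ with at least that probability. The sign of the appended noisy test output then distinguishes the laws with advantage $1/3-o(1)$. This contradicts Proposition 4.1. ∎

## E Proof of Corollary 4.1

**Upper estimate.** We use Jackson's inequality in $L^1[-1,1]$ (DeVore & Lorentz, 1993, Chapter 7). If the distributional derivative $\psi^{(l-1)}$ has total variation $V$, then $e_p\le C_lV/p^l$ for $p\ge\max(1,l-1)$.

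The variation of $\psi_\delta$ is $2$, and that of $\psi_\delta''$ is at most $8(1+\delta)/\delta^2$. Using $l=1$, $l=3$ and $e_1=e_2$, we get

$$e_p\le C\min\Big\{\frac1p,\frac{1+\delta}{p^3\delta^2}\Big\}\le\frac{4C(1+\delta)}{p(1+p\delta)^2}.$$

**Lower estimate.** Let $m$ be the even number in $\{p+2,p+3\}$, and define $h(\cos t)=\operatorname{sign}\sin(mt)$. Its sine series is $\frac4\pi\sum_{l\text{ odd}}\sin(lmt)/l$. Hence $h$ is orthogonal on $[-1,1]$ to polynomials of degree at most $p$.

For $\omega\notin[-1,1]$, let $w=\omega-\sqrt{\omega^2-1}$, with the branch chosen so that $|w|<1$. Then

$$\int_0^\pi\frac{\sin(lt)\sin t}{\omega-\cos t}\,dt=\pi w^l.$$

Take $\omega=is$ and put $\varrho=\sqrt{1+s^2}-s\ge e^{-s}$. Summing the sine series and taking real parts gives

$$\int_{-1}^1\frac{x\,h(x)}{x^2+s^2}\,dx=\pm4\operatorname{artanh}(\varrho^m),$$

with a sign that does not depend on $s$. We also have

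$$\psi_\delta(x)=\frac{2(1+\delta)}\pi\int_0^\infty\frac{s^2}{s^2+\delta^2}\,\frac{x}{x^2+s^2}\,ds.$$

Combining these identities,

$$e_p\ge\frac12\Big|\int_{-1}^1h\psi_\delta\Big|\ge\frac{4(1+\delta)}\pi\int_{1/m}^{2/m}\frac{s^2e^{-ms}}{s^2+\delta^2}\,ds\ge\frac{c(1+\delta)}{p(1+p\delta)^2}.$$

**Consequences.** The upper estimate gives $e_p<\varepsilon$ when $\delta\ge C\delta_p$. Now suppose $\varepsilon\le c/p$ and $\delta\le c\delta_p$. If $\delta\le1/p$, the lower estimate is of order at least $1/p$. Otherwise it is of order $(1+\delta)/(p^3\delta^2)$. In both cases $e_p>\varepsilon$ for small $c$. Apply Theorem 4.1 with degrees $p$ and $p+1$, respectively. ∎

## F Proof of Proposition 4.2

**Upper bound.** Let $q=\lceil\sqrt d\,\|\psi\|_\infty\rceil$. For each $i\le q$, query the $i$-th basis vector on all $n$ examples. Each loss is invertible near zero, so these queries recover $a_1,\dots,a_q$ with probability $1-o(1)$.

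Return $\theta_i=\psi(a_i)\sqrt d/q$ for $i\le q$, using the recovered values, and zero elsewhere. This satisfies (C-3). The test output is bounded, and with probability $1-o(1)$ it equals $q^{-1}\sum_{i\le q}b_i\psi(a_i)$. It therefore converges in $L^1$ to the target.

**Lower bound.** A bounded nonconstant function is not affine. Hence there is a smooth, compactly supported $h$ with

$$|h|\le1,\qquad \mathbb Eh(a)=0,\qquad \mathbb E[a\,h(a)]=0,\qquad e:=\mathbb E[h\psi]>0.$$

Let $b\in\{-1,1\}$ have conditional mean $h(a)$.

Give the algorithm all $n$ training outputs at each query, and let $\Pi$ project onto the span of its queries. After orthonormalizing the queries in order, the answers are independent standard Gaussian vectors, up to the known factor $d^{-1/2}$. Given the transcript, $a_i$ has law $N(m_i,(1-\Pi_{ii})I_n)$, where

$$\sum_i\Pi_{ii}\le T,\qquad \mathbb E\sum_i\|m_i\|^2\le nT.$$

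Put $H(m,v)=\mathbb Eh(m+\sqrt{1-v}\,N)$ with $N\sim N(0,I_n)$. The conditions on $h$ give $H(0,0)=0$ and $\nabla_mH(0,0)=0$. The derivatives $\nabla_m^2H$ and $\partial_vH$ are bounded, so $|H(m,v)|\le C(\|m\|^2+v)$. Therefore

$$\mathbb Ef(\theta;z_*)=d^{-1/2}\sum_i\mathbb E[\theta_iH(m_i,\Pi_{ii})]\le CT/\sqrt d.$$

Expected error at most $e/2$ requires $T\ge e\sqrt d/(2C)$. ∎

## G Proof of Theorem 4.2

**The problem.** Set $\alpha=4\log(4/\eta)$ and $\gamma=\eta/(4\alpha)$, so that $\gamma<1/40$. The label $y$ is a uniform sign and the input is $yz$, where $z=(1,\gamma\xi)$ and $\xi\sim N(0,I_K)$. The loss is $\ell(f(\theta;z))$, with $\ell(t)=\log(1+e^{-t})$.

Each feature vector equals $(\sqrt2\chi_0,0)$ or $(0,\sqrt2\chi)$ with equal probability. Here $\chi_0$ is a uniform sign and $\chi$ is a uniform sign vector in $\mathbb R^K$. This law is symmetric and has identity covariance.

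Write $w=A^\top\theta/\sqrt d=(w_0,w_\perp)$. The population loss is

$$R(w)=\mathbb E\,\ell(w_0+\gamma\|w_\perp\|N),\qquad N\sim N(0,1).$$

It is Lipschitz in $w$, and $R(w)\le e^{-w_0}+\gamma\|w_\perp\|$. In particular,

$$w_0\ge\alpha/4\ \text{ and }\ \|w_\perp\|\le\alpha\quad\Longrightarrow\quad R(w)\le\eta/2.\tag{6}$$

**Part 1.** Condition on one example $z$ and write $x=\langle a,z\rangle$. One Adam step with $\delta=1$ has the map $\psi=\alpha x/(|x|+2)$. Hence $w\to\mathbb E[a\psi]$ in probability. The first coordinate of this limit is $\alpha/(2+\sqrt2)\ge\alpha/4$. Its norm is at most $\alpha$ by Bessel's inequality. Apply (6).

**Part 2.** Use the cubic

$$P(x)=\alpha x\Big(1-\frac{x^2}{6\gamma^2K}\Big).$$

The identity $\mathbb E_\chi[\chi\langle\chi,\xi\rangle^3]=3\|\xi\|^2\xi-2\xi^{\odot3}$ shows that $\bar w=\mathbb E[aP(\langle a,z\rangle)\mid z]$ satisfies

$$\bar w_0=\alpha\Big(1-\frac1{3\gamma^2K}\Big),\qquad \bar w_\perp=\alpha\gamma\Big[\Big(1-\frac{\|\xi\|^2}K\Big)\xi+\frac{2\xi^{\odot3}}{3K}\Big].$$

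By Cauchy–Schwarz, the bracket has expected norm at most $\sqrt2+\frac23\sqrt{15/K}$, which is below $2$ for large $K$. With probability at least $0.94$, its norm is at most $40$ and $\|\xi\|^2\le2K$. On this event $\bar w$ satisfies (6), and the constants in Lemma B.1 are uniform in $z$.

Run Algorithm 1 for one step with $P_1(x)=P(-2x)$, since $\ell'(0)=-1/2$. Applying Lemma B.1 to each column of $A$ gives $w=\bar w+O(\mu)+o_{\mathbb P}(1)$. Take $\mu$ small.

**Part 3.** First suppose that the features are $N(0,I_{K+1})$. Let $V$ be the span of the training examples $z_1,\dots,z_n$. The returned $\theta$ depends on $A$ only through its restriction to $V$. The component of $w$ orthogonal to $V$ is therefore $\|\theta\|/\sqrt d$ times an independent standard Gaussian vector in $V^\perp$.

We may thus write

$$w=\sum_{j\le n}\lambda_jz_j/\gamma+\lambda_{n+1}g,$$

where $g=(g_0,g_\perp)\sim N(0,I_{K+1})$ is independent of the sample. The coefficients $\lambda$ may depend on everything. We have

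$$|w_0|\le\|\lambda\|\sqrt{n/\gamma^2+g_0^2},\qquad \|w_\perp\|\ge s_{\min}\|\lambda\|,$$

where $s_{\min}$ is the least singular value of the standard Gaussian matrix $(\xi_1,\dots,\xi_n,g_\perp)$. Davidson & Szarek (2001) show that

$$\mathbb P(s_{\min}<\sqrt K-\sqrt{n+1}-t)\le e^{-t^2/2}.$$

Take $c=\eta\gamma^4/8$ and $K$ large. With probability at least $0.98$, we have $s_{\min}\ge\sqrt K/2$ and $g_0^2\le7$. On this event, either $w=0$, in which case $R(w)=\log2$, or

$$\frac{w_0^2}{\gamma^2\|w_\perp\|^2}\le\frac{4(n/\gamma^2+7)}{\gamma^2K}\le\eta.$$

The model's score on a fresh input has the form $yw_0+\gamma\|w_\perp\|N$, with $N$ independent of $y$. By the Gaussian channel capacity bound, its mutual information with $y$ is at most $\eta/2$. The logistic loss is at least the conditional entropy of $y$ given the score. Hence $R(w)\ge\log2-\eta/2$.

It remains to transfer this to the actual features, which agree with the Gaussian up to order three. Condition on the sample and apply Proposition 4.1(a), appending the outputs on the $K+1$ basis vectors. These outputs equal $w+o_{\mathbb P}(1)$. By dominated convergence, their laws in the two models remain $o(1)$-close after averaging over the sample.

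Since $R$ is Lipschitz, $R(w)\ge\log2-\eta$ holds in the actual model with probability at least $0.98-o(1)$. ∎
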